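# Inverted Files Nearly Match Every Locally Searched Index Tree on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaft, Goldstein and Beyer showed that indexes with convex summaries degenerate into a scan on unstable Euclidean distributions. We treat index trees whose summaries are arbitrary bit strings computed from the data, and whose search may be heuristic and may err. The search must be *local*: the decision to enter a node uses only the query and what was read on the way from the root. For i.i.d. data from any distribution, and any distance function without ties, we show that one inverted file finds the nearest neighbor almost whenever such an index does. Its regions are fixed before the data is drawn. For a fixed loss in success probability, its expected size and read cost are larger by a factor $O(\log^3 S)$, where $S$ is the size of the index.

The same argument gives lower bounds. For $n$ uniform points on the sphere in $\mathbb R^m$, a local search of cost $t$ succeeds with probability at most $t/n^{1-o(1)}$, provided $\log S$ is both $o(m)$ and $n^{o(1)}$. If also $S$ times the largest size of a root-to-leaf path is at most $n^{2-\Omega(1)}$, then best-first search needs cost $n^{1-o(1)}$ to succeed with constant probability. Finally, the optimal time–space lower bound of Andoni, Laarhoven, Razenshteyn and Waingarten, known for data-independent lists, holds for all locally searched data-dependent trees.

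## 1 Workloads and Earlier Results

This section fixes the setting and recalls earlier results without proofs. All spaces are standard Borel, and all sets and maps are measurable.

**Definition 1** *A **workload** has $n\ge2$ independent data points $P_1,\dots,P_n$ with distribution $\mu$, a query $Q$ with distribution $\nu$, and a target $I\in\{1,\dots,n\}$. We use two kinds.*

- *In an **NN workload**, $Q$ is independent of the data and $I$ minimizes $d(Q,P_i)$. Here $d$ is any real function for which ties have probability zero.*
- *In a **planted workload**, $I$ is uniform and independent of the data, and $Q$ is obtained by passing $P_I$ through a fixed random channel.*

Ties can always be broken by including a uniform random tag in each data point.

The report [1] describes an index as a collection of sets of points, each with a summary that is consulted before the set is fetched. It considers Euclidean NN workloads with $\mu=\nu$ and fixed $n$ that are unstable in the sense of [2]: the ratio of the farthest to the nearest distance tends to 1 in probability. It proves that convex summaries then fail to prune any set of two or more points, with probability tending to 1. See also [3]. This leaves open whether better summaries, or a search that accepts some errors, can do better.

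Instability alone does not decide this. Let points have the form $(U/m,e_J)\in\mathbb R^{m+1}$, with $U$ uniform on $[0,1]$ and $J$ independent and uniform on $\{1,\dots,m\}$. This workload is unstable as $m\to\infty$. Yet bucketing by $U$ finds the nearest neighbor at constant cost, with any fixed probability below 1.

The closest lower bounds that we know are the following.

- Pestov [4] proves an $\Omega(n^{1/4})$ bound for exact search with metric trees whose decision functions have small VC dimension.
- Bazzani and Dasgupta [5] analyze k-d trees. For suitable product distributions in dimension $\Omega(\log^3n)$, searching the query's own leaf is no better than guessing, up to a constant factor.
- Andoni, Laarhoven, Razenshteyn and Waingarten [6] find the optimal time–space trade-off on planted workloads for *list-of-points* structures. These are inverted files with data-independent regions, like Dubiner's bucketing codes [7]. They conjecture the same bound for a natural data-dependent extension of their model. For data-dependent hash functions with short descriptions, one point of the trade-off is proved in [8].
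- Panigrahy, Talwar and Wieder [9] bound unrestricted data structures through an expansion condition related to condition (1) below. Their bounds on the number of probes do not exceed the order of the dimension. Decision trees in which a query follows a single path are treated for $\ell_\infty$ in [10].

Our main result is Theorem 2. For every workload in Definition 1, it reduces locally searched trees to data-independent inverted files, with a loss polylogarithmic in the size for a fixed error. Thus such a tree can profit from learning the distribution, but it gains little more from fitting the sample. Theorem 3 extends the reduction to best-first search on NN workloads, at an additive cost. Theorem 4 gives a nearly linear bound on the sphere, under the size restrictions in the abstract. Theorem 5 proves the conjectured trade-off of [6] for locally searched trees.

## 2 Index Structures

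**Definition 2** *An **index tree** is a finite rooted tree, with numbered children, built from the data by an arbitrary rule.*

- *Each node $v$ has a **record**. It consists of a summary (any bit string), a list of indices of data points, and the number of children.*
- *The **weight** $|v|$ is 1 plus the number of summary bits plus the number of listed points.*
- *The **history** of $v$ consists of the records and child numbers on the path from the root to $v$, including the record of $v$.*
- *The **slot** of $v$ is the history of its parent together with its own child number. The root has slot $(\emptyset,1)$.*

A search visits some nodes and fetches the points listed there. Its **recall** is the probability that it fetches the target.

**Definition 3** *A search is **local** if it visits the root, and at each visited node $v$ a fixed rule chooses any set of children to visit, given the query and the history of $v$.*

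*A search is **ordered** if each query puts the nodes in a linear order, with parents before children, and the search visits an initial segment of that order. A fixed rule must compare any two nodes given only the query and their two slots. The length of the segment may depend on the query and all the data.*

An index has **size** $S$ if $\sum_v|v|\le S$ always. It has **cost** $t$ if the expected total weight visited is at most $t$, for a query drawn from $\nu$ independently of the data. Throughout, $S\ge n$ is an integer, $t\ge1$, and
$$D=\lfloor\log_2S\rfloor+1 .$$
Computation is free. The building and search rules may depend on the workload and may share a random seed. Depth, fan-out and repetition of points are limited only by $S$. A summary need not guarantee anything about the points below it.

Local search covers the following.

- Hash tables, random projection forests and spill trees.
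- Clustered indexes with trained centroids or a learned router stored at the root.
- k-means trees that follow the best few children of each visited node.
- Range search in R-trees or metric trees with finitely encoded summaries, when the radius depends only on the query.

Ordered search covers best-first search [11] with any stopping rule. Here the priority of a node is a function of the query and its slot, and ties are broken by position in the tree. Restricting the best-first order to two root-to-node paths gives the best-first order on those paths, so the two slots decide the comparison.

The definitions do not cover searches that combine different branches in other ways, such as beam search. A graph can be unrolled into a tree, but $S$ is then the size of the unrolled tree.

**Definition 4** *An **inverted file** is a finite sequence of pairs $(A_k,R_k)$, fixed before the data is drawn. List $k$ holds the data points in $R_k$, and a query $q$ reads the lists with $q\in A_k$. Its expected size and its cost are*
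$$\sum_k\bigl(1+n\mu(R_k)\bigr)\qquad\text{and}\qquad\sum_k\nu(A_k)\bigl(1+n\mu(R_k)\bigr).$$

Adding an empty root turns an inverted file into a locally searched tree of depth one.

## 3 Rectangle Theorem

We show that if no single list is worth its price, then no locally searched tree performs well. For a set $A$ of queries and a set $R$ of points, define the price
$$\gamma(A,R)=\left(\frac{\nu(A)}t+\frac1S\right)\bigl(1+n\mu(R)\bigr).$$
A *kernel* $\kappa$ assigns to each point $x$ a finite measure $\kappa(\cdot\mid x)$ on queries. In our applications it describes the queries whose target is $x$. We also write $\kappa$ for the measure on pairs given by $\kappa(A\times R)=\int_R\kappa(A\mid x)\,\mu(dx)$.

**Theorem 1** *Suppose that*
$$\kappa(A\times R)\le\theta\,\gamma(A,R)\quad\text{for all }A,R. \tag{1}$$
*Take any locally searched index tree of size $S$ and cost $t$ on i.i.d. data with distribution $\mu$. Let $F_i$ be the set of queries that fetch $P_i$. Then*
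$$\frac1n\sum_{i=1}^n\mathbf E\,\kappa(F_i\mid P_i)\le50D^3\theta .$$

On the way to a fetched point there is a first node whose history says much about that point. The decision to enter that node was made while the point was still nearly random, so (1) applies to it. We must show that a node plays this role for few points, measured against its own weight.

Separating a few revealed variables from many nearly random ones is the idea of presampling [12, 13]. We do it with the chain rule for mutual information, and we use heavy paths [14] to remove the dependence on depth.

**Proof** For a slot $(h,j)$, let $A(h,j)$ be the set of queries that visit a node in that slot. By locality, this set depends only on the slot and the seed. Put
$$\omega(h,j)=\frac{\nu(A(h,j))}t+\frac1S ,$$
and write $\omega_v$ for the value at the slot of $v$. These values do not increase down the tree. The size and cost bounds give
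$$\mathbf E\sum_v\omega_v|v|\le2. \tag{2}$$
It therefore suffices to prove, for each fixed seed, that
$$\frac1n\sum_i\mathbf E\,\kappa(F_i\mid P_i)\le25D^3\theta\;\mathbf E\sum_v\omega_v|v| . \tag{3}$$

**Part 1: Exposed points.**

At each inner node, call one child with a largest subtree *heavy*. This splits the tree into heavy paths. A step to any other child at least halves the number of nodes in the subtree, so a path from the root meets at most $D$ heavy paths.

Append the number of the heavy child to each record, using 0 at a leaf. Histories and slots now include these numbers. The search ignores them, and the weights are unchanged. A record has a prefix-free encoding in at most $4D|v|$ bits. First write the summary length, list length, number of children and heavy child, with $D$ bits each. Then write the summary, and the list with $D$ bits per entry.

There are finitely many possible histories. Let $E_h$ be the event that the tree has a node with history $h$, and let $E_\emptyset$ be the sure event. Write $P_{\le i}=(P_1,\dots,P_i)$ and $P_{<i}=P_{\le i-1}$. Define
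$$p_i(h)=\Pr[E_h\mid P_{\le i}],\qquad M_i(h)=\frac{p_i(h)}{p_{i-1}(h)} .$$
Almost surely on $E_h$, all $p_i(h)$ are positive. Also $M_i(\emptyset)=1$.

Let $\eta=1/D$. Suppose $v$ has history $h$, and the top node of its heavy path has slot $(b,j)$. Say that $i$ *jumps* at $v$ if
$$M_i(h)>(1+\eta)M_i(b).$$
Say that $i$ is *exposed* at $v$ if it jumps or is listed at $v$, and does neither at any proper ancestor of $v$. Let $f_v$ be the number of indices exposed at $v$.

If $i$ is exposed at a node with slot $(h,j)$, there was no jump above that node. Multiplying over at most $D$ heavy paths gives $M_i(h)\le(1+\eta)^D<3$. Hence
$$p_i(h)\le3p_{i-1}(h). \tag{4}$$

**Part 2: Few points are exposed.**

We prove that
$$\mathbf E\sum_v\omega_vf_v\le(23D^3+1)\;\mathbf E\sum_v\omega_v|v| . \tag{5}$$

Fix a slot $(b,j)$ that starts a heavy path, with $\Pr[E_b]>0$, and fix $0<s<\omega(b,j)$. Condition on $E_b$. The nodes of this heavy path with $\omega_v>s$ form an initial stretch $W$. Let $T$ be the history of the last node of $W$.

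The encoded records of $W$, written in order, form a prefix-free code for $T$. Indeed, after each record we know whether there is a heavy child. If there is, we know its slot, and so we know whether it belongs to $W$. The chain rule and the entropy bound for prefix-free codes give, in natural units,
$$\sum_{i=1}^n\mathsf I(P_i;T\mid P_{<i},E_b)\le\mathsf H(T\mid E_b)\le4D\ln2\cdot\mathbf E\Bigl[\sum_{v\in W}|v|\Bigm|E_b\Bigr]. \tag{6}$$

Fix $i$. Let $\mathcal L$ be the law of $(P_{\le i},T)$ given $E_b$. Let $\mathcal L'$ have the same marginal for $P_{\le i}$, but draw $T$ from its conditional law given only $P_{<i}$ and $E_b$. The $i$th term on the left of (6) is the relative entropy $\mathrm{KL}(\mathcal L\,\|\,\mathcal L')$.

Let $h$ be a possible history of a node of $W$. Given $P_{\le i}$, the probability that $T$ equals or extends $h$ is $p_i(h)/p_i(b)$ under $\mathcal L$. Under $\mathcal L'$ it is $p_{i-1}(h)/p_{i-1}(b)$. A jump at that node means exactly that
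$$\frac{p_i(h)}{p_i(b)}>(1+\eta)\frac{p_{i-1}(h)}{p_{i-1}(b)} . \tag{7}$$

Let $J_i$ be the set of pairs $(P_{\le i},T)$ for which some such initial part $h$ of $T$ satisfies (7). Put $a=\mathcal L(J_i)$ and $a'=\mathcal L'(J_i)$. For fixed $P_{\le i}$, split $J_i$ according to the shortest such $h$. Summing (7) over these disjoint cases and integrating gives $a\ge(1+\eta)a'$.

The data processing inequality now yields
$$
\begin{aligned}
\mathrm{KL}(\mathcal L\,\|\,\mathcal L')
&\ge a\ln\frac a{a'}+(1-a)\ln\frac{1-a}{1-a'}\\
&\ge a\ln\frac a{a'}-a+a'\\
&\ge a\left(\ln(1+\eta)-\frac\eta{1+\eta}\right)\\
&=a\int_0^\eta\frac{u\,du}{(1+u)^2}\;\ge\;\frac{a}{8D^2}.
\end{aligned}
$$
The third line uses that the second line is decreasing in $a'$ on $(0,a]$.

Sum over $i$ and use (6) and $32\ln2<23$. The expected number of indices that jump somewhere in $W$ is at most $23D^3$ times the expected weight of $W$. The number of indices listed in $W$ is at most its weight. Each index is exposed at most once in $W$. Therefore
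$$\mathbf E\Bigl[\mathbf 1_{E_b}\sum_{v\in W}f_v\Bigr]\le(23D^3+1)\,\mathbf E\Bigl[\mathbf 1_{E_b}\sum_{v\in W}|v|\Bigr].$$
Integrate over $s$ and sum over $(b,j)$. Each node $v$ lies on one heavy path, and it is counted exactly when $s<\omega_v$. This proves (5).

**Part 3: Applying the rectangle condition.**

A query that fetches $P_i$ visits a node where $i$ is listed, and all ancestors of that node. So it visits a node where $i$ is exposed. For a slot $(h,j)$ define
$$G_{i,h,j}(P_{\le i})=\Pr\bigl[E_h\text{ holds and }i\text{ is exposed in slot }(h,j)\bigm|P_{\le i}\bigr].$$
A union bound gives
$$\mathbf E\,\kappa(F_i\mid P_i)\le\sum_{(h,j)}\mathbf E\bigl[G_{i,h,j}(P_{\le i})\,\kappa(A(h,j)\mid P_i)\bigr]. \tag{8}$$

Consider one term, and write $G$, $A$ and $\omega$ for short. We have $G\le p_i(h)$, and $G$ vanishes unless (4) holds. So $G\le3p_{i-1}(h)$ almost surely, and this bound does not depend on $P_i$.

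Fix $P_{<i}$. The point $P_i$ still has distribution $\mu$. Apply (1) to the sets $R_s=\{x:G(P_{<i},x)>s\}$ to get
$$
\begin{aligned}
\int G(P_{<i},x)\,\kappa(A\mid x)\,\mu(dx)
&=\int_0^{3p_{i-1}(h)}\kappa(A\times R_s)\,ds\\
&\le\theta\,\omega\left(3p_{i-1}(h)+n\int G(P_{<i},x)\,\mu(dx)\right).
\end{aligned}
$$
After averaging over $P_{<i}$, this term of (8) is at most $\theta\omega\,(3\Pr[E_h]+n\,\mathbf EG)$. Sum over slots and average over $i$:
$$\frac1n\sum_i\mathbf E\,\kappa(F_i\mid P_i)\le\theta\;\mathbf E\sum_v\omega_v(3+f_v).$$
Since $|v|\ge1$ and $D\ge2$, inequality (5) gives (3). Averaging over the seed and using (2) completes the proof. ■

## 4 Simulation Theorems

We first show that one inverted file serves for all locally searched trees of a given size and cost.

**Theorem 2** *Fix an NN or planted workload, values $S$ and $t$, and $0<\delta<1$. Put*
$$\Lambda=\frac{100D^3\ln(3/\delta)}\delta .$$
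*There is an inverted file with expected size at most $\Lambda S$ and cost at most $\Lambda t$ such that, for every locally searched index tree of size $S$ and cost $t$,*
$$\Pr[\text{the tree fetches the target and the inverted file does not}]\le\delta .$$

**Proof** Let $\lambda=\ln(3/\delta)>1$. We choose a kernel $\kappa$ of total mass at most $\lambda$.

Case 1: The workload is planted. Let $\kappa$ be the channel, which has total mass 1.

Case 2: The workload is an NN workload. Let $u(q,x)=\mu\{y:d(q,y)\le d(q,x)\}$, and put
$$\kappa(dq\mid x)=n\,\mathbf 1[u(q,x)\le\lambda/n]\;\nu(dq).$$
Since there are no ties, $u(q,P_i)$ is uniform on $[0,1]$ for $\nu$-almost every $q$. So the total mass is at most $\lambda$, and $\Pr[u(Q,P_I)>\lambda/n]\le e^{-\lambda}=\delta/3$.

Let $\theta=\delta/(100D^3)$ and start with $U=\emptyset$. While some rectangle satisfies
$$\kappa\bigl((A\times R)\setminus U\bigr)>\theta\,\gamma(A,R),$$
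add $(A,R)$ to the file and add $A\times R$ to $U$. Each step covers new mass greater than $\theta/S$, so the process stops. The chosen pairs satisfy
$$\sum_k\gamma(A_k,R_k)\le\lambda/\theta=\Lambda .$$
This gives both the size bound and the cost bound.

Let $\kappa'$ be the restriction of $\kappa$ to the complement of $U$. It satisfies (1), because the process has stopped. The file misses the target exactly when $(Q,P_I)\notin U$.

In Case 1, the probability in the theorem equals $\frac1n\sum_i\mathbf E\,\kappa'(F_i\mid P_i)$. In Case 2, a union bound over the value of $I$ shows that it is at most this quantity plus $\delta/3$. By Theorem 1 the quantity is at most $\delta/2$. ■

The theorem concerns storage and reading. It gives no bound on the computation needed to test whether $q\in A_k$.

We next show that a priority queue can be removed at an additive cost. As in randomized selection [15], a random sample tells the search where to stop.

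**Theorem 3** *Fix an NN workload and $0<\delta<1$. Take an index tree with an ordered search, of size $S$ and cost $t$, in which every root-to-leaf path has weight at most $B$. There is a locally searched index tree of size $O(DS)$ and cost*
$$O\bigl(t/\delta+\sqrt{DBS}\bigr)$$
*that, with probability at least $1-\delta$, fetches every point that the ordered search fetches. The implied constants are absolute.*

**Proof** Put $L=t/\delta+\sqrt{DBS}$. Regard a node $v$ as $|v|$ units of weight, and mark each unit independently with probability $1/L$. A node is marked if one of its units is marked.

Add a new root above the old one, and store in its summary the slots of all marked nodes. To do this, write the record of each proper ancestor of a marked node once. Also write a parent pointer and a child number for each such ancestor and each marked node. This always takes $O(DS)$ bits. The expected number of marked nodes is at most $S/L$, so the expected length is $O(1+DBS/L)$.

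The new search visits the new root and those old nodes that come strictly before every marked node. This set is closed under taking parents. Membership can be decided from the query, the slot and the new root's record. So the search is local.

For any query and data, all visited old units precede the first marked unit, so their expected number is at most $L$. The cost is therefore $O(L+DBS/L)=O(L)$.

The marks are independent of the ordered search. Hence that search visits a marked node with probability at most $t/L\le\delta$. Otherwise its initial segment precedes every marked node, and the new search visits all of it. ■

## 5 Performance Theorems

We now verify (1) for two standard workloads. We use the two-function hypercontractive inequality [16, Chapters 10 and 11]. Let $(Y,Z)$ be a pair of uniform vectors in $\{-1,1\}^m$, or a jointly Gaussian pair of standard vectors in $\mathbb R^m$. Assume that the coordinate pairs are independent and have correlation $\rho\in(0,1)$. If $p,r>1$ and $(p-1)(r-1)=\rho^2$, then
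$$\Pr[Y\in A,\ Z\in R]\le\Pr[Y\in A]^{1/p}\,\Pr[Z\in R]^{1/r}. \tag{9}$$

A weighted geometric mean of two nonnegative numbers is at most their sum. Applying this to $\nu(A)/t$ and $1/S$, and then to $n\mu(R)$ and 1, gives
$$\nu(A)^{1/p}\mu(R)^{1/r}\le t^{1/p}S^{1-1/p}n^{-1/r}\,\gamma(A,R). \tag{10}$$

Scanning $t$ arbitrary points has recall $t/n$. On the sphere, a locally searched tree of subexponential size does hardly better.

**Theorem 4** *Take the Euclidean NN workload with $\mu=\nu$ uniform on the unit sphere of $\mathbb R^m$. Let $n\to\infty$, with $\log S=o(m)$ and $\log S=n^{o(1)}$.*

*(a) Every locally searched index tree of size $S$ and cost $t$ has recall at most $t/n^{1-o(1)}$.*

*(b) Suppose that an index tree of size $S$ has root-to-leaf paths of weight at most $B$, where $SB\le n^{2-\xi}$ for a constant $\xi>0$. Then every ordered search with recall bounded away from zero has cost at least $n^{1-o(1)}$.*

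In particular, (a) applies to every polynomial size as soon as $m/\log n\to\infty$.

**Proof**

**Part 1: Comparison with correlated Gaussians.**

Let $\sigma(\tau)$ be the probability that two independent uniform unit vectors have inner product at least $\tau$. The inner product has density $\Theta(\sqrt m)(1-s^2)^{(m-3)/2}$. This gives the standard estimate
$$\ln\sigma(\tau)=-(1+o(1))\,m\tau^2/2\qquad\text{when }\tau\downarrow0\text{ and }m\tau^2\to\infty .$$

Fix $0<\varepsilon<1/4$, and put $\tau_j=(1-j\varepsilon)\sqrt{2\ln n/m}$ for $j=1,2,3$. The estimate applies to these values because $\ln n\le\ln S=o(m)$. For large $n$,
$$\sigma(\tau_1)\ge n^{-1+\varepsilon},\qquad\sigma(\tau_3)\le n^{-1+6\varepsilon}.$$
Define $\kappa(dq\mid x)=n\,\mathbf 1[\langle q,x\rangle\ge\tau_1]\,\nu(dq)$. The nearest neighbor has inner product below $\tau_1$ with probability at most $\exp(-n^\varepsilon)$. Hence
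$$\text{recall}\le\frac1n\sum_i\mathbf E\,\kappa(F_i\mid P_i)+\exp(-n^\varepsilon). \tag{11}$$

Let $(Y,Z)$ be the Gaussian pair with $\rho=\tau_2$, and let $\pi$ be the law of its two directions. Relative to independent Gaussians, its density is $\exp(\rho\langle Y,Z\rangle/(1-\rho^2))$ times a function of the two lengths. Integrating out the lengths shows that $\pi$ has density $k(\langle q,x\rangle)$ with respect to $\nu\times\mu$, where $k$ is nondecreasing.

Under $\pi$, the inner product is $\rho+O(m^{-1/2})$ in probability. So for large $n$ it lies in $[\tau_3,\tau_1]$ with probability at least $1/2$. It follows that $k(\tau_1)\sigma(\tau_3)\ge1/2$, and therefore
$$\kappa\le\frac n{k(\tau_1)}\,\pi\le2n^{6\varepsilon}\pi .$$

**Part 2: The bounds.**

Apply (9) to the cones over $A$ and $R$, and then apply (10). Condition (1) holds with
$$\theta=2n^{6\varepsilon}\,t^{1/p}S^{1-1/p}n^{-1/r}.$$
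Choose $p-1=\rho\sqrt{\ln n/\ln S}$ and $r-1=\rho\sqrt{\ln S/\ln n}$. Then
$$S^{p-1}=n^{r-1}\le n^{\sqrt{2\ln S/m}}=n^{o(1)} .$$
Since $1-1/p\le p-1$ and $1-1/r\le r-1$, we get $\theta\le t\,n^{-1+6\varepsilon+o(1)}$. Also $D=n^{o(1)}$. As $\varepsilon$ can be arbitrarily small, Theorem 1 and (11) prove (a).

For (b), let the recall be at least a constant $2\delta>0$. Theorem 3 gives a locally searched tree with recall at least $\delta$, size $O(DS)$ and cost $O(t)+n^{1-\xi/2+o(1)}$. By (a), this cost is at least $n^{1-o(1)}$. Hence $t\ge n^{1-o(1)}$. ■

Our last theorem concerns queries that have a clearly closest point. The optimization of exponents is the one used for data-independent lists in [6]. Theorem 1 is what lets it apply to data-dependent trees.

**Theorem 5** *Fix $c>1$ and $\alpha,\beta\ge0$. Take the planted workload in which $\mu$ is uniform on $\{-1,1\}^m$ and the channel flips each coordinate independently with probability $1/(2c)$. Suppose that, as $n\to\infty$, locally searched index trees achieve size $n^{1+\alpha+o(1)}$, cost $n^{\beta+o(1)}$ and recall $n^{-o(1)}$. Then*
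$$c\sqrt\beta+(c-1)\sqrt\alpha\ge\sqrt{2c-1}. \tag{12}$$

**Proof** Let $\kappa$ be the channel, and put $\rho=1-1/c$. Dividing by $c$ shows that (12) is equivalent to
$$\sqrt\beta+\rho\sqrt\alpha\ge\sqrt{1-\rho^2}.$$
We may assume that $\rho\sqrt\alpha<\sqrt{1-\rho^2}$, since otherwise there is nothing to prove. We may also assume $\alpha>0$, since the case $\alpha=0$ follows by taking a limit.

For $y>0$, take $p=1+y$ and $r=1+\rho^2/y$. By (9), (10) and Theorem 1, the recall is at most $50D^3t^{1/p}S^{1-1/p}n^{-1/r}$. Comparing exponents of $n$ gives
$$\beta\ge\frac pr-(1+\alpha)y=y\left(\frac{1-\rho^2}{y+\rho^2}-\alpha\right).$$
Choose $y=\rho\sqrt{(1-\rho^2)/\alpha}-\rho^2$, which is positive. The right side becomes $\bigl(\sqrt{1-\rho^2}-\rho\sqrt\alpha\bigr)^2$. ■

When $m/\log n\to\infty$, the planted point is, with probability tending to 1, closer to the query than every other point by a factor $c-o(1)$ in Hamming distance. An approximate near neighbor structure with any smaller approximation factor must therefore find it. By continuity in $c$, (12) holds for every locally searched tree that solves the $c$-approximate problem in such dimensions, with constant success probability and its cost bound valid for all queries. For the Euclidean metric, replace $c$ by $c^2$. These exponents match the upper bounds of [6].
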